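\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cbar}{\overline{\cC}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
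\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\DeclareMathOperator{\supp}{supp}

\title{Convergence of Fast Proximal Gradient Descent\\
with Support Projection by One Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Yang build their Support Regularized Sparse Graph with an accelerated
hard thresholding method, FPGD-SP. Their main theorem says that the support
settles after finitely many iterations and that the objective then converges
at the rate $\cO(1/k^2)$, with an explicit constant. We give a short and
self-contained proof. Once the support has settled, the method splits into
scalar recurrences, and one step of each recurrence is an instance of the
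formula for the variance of a two-point distribution. This identity replaces
the subgradient calculus and the convexity and smoothness estimates of the
original proof. It gives the same constant, multiplied by a geometrically
decaying factor, and it shows that the iterates converge. We also correct two
notational slips in the original formulation, and show by examples that both
corrections are necessary.
\end{abstract}

\section{Introduction}

Sparse graph methods cluster data by writing each point as a sparse
combination of the others and using the coefficients as edge weights
\citep{Cheng2010,Elhamifar2013}. The Support Regularized Sparse Graph (SRSG)
of \citet{SunYang2023} asks in addition that nearby points select similar
neighbors. Each column of its coefficient matrix is updated by solving a least
squares problem with a weighted $\ell^0$ penalty. For this task Sun and Yang
introduce Fast Proximal Gradient Descent with Support Projection (FPGD-SP),
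which combines the acceleration of \citet{Nesterov1983} with a support
projection of the kind used by \citet{YangYu2019}. Their main result,
Theorem~3.2 of their paper, is a local $\cO(1/k^2)$ rate for FPGD-SP.

The only proof of that theorem known to us is the original one. It observes
that the support on the penalized coordinates can only shrink, and then
follows the pattern used for convex composite problems
\citep[Theorem~2]{GhadimiLan2016}. The non-convex penalty is carried through
this computation. Besides the descent lemma and the convexity of the loss, it
takes two three-point identities, a subgradient optimality condition, and a
convexity inequality for the penalty among vectors of equal support. To use
the last of these, the proof appeals to an unspecified small adjustment of a
step size.

This paper makes two contributions. First, we replace that whole computation
by one identity between real numbers, and we leave the step sizes untouched.
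Second, the shorter argument proves more. The bound gains a geometric factor,
the iterates converge, and the reference point $\bz^*$ of the theorem is shown
to exist. Existence is taken for granted in the original proof, although
$\bz^*$ is a minimizer over a set that need not be closed.

Several ingredients come from earlier work. Support shrinkage is the idea of
\citet{YangYu2019} and \citet{SunYang2023}. Diagonalizing a momentum method on
a quadratic is standard \citep{ODonoghue2015,Flammarion2015}, and
\citet{Tao2016} and \citet{Liang2017} obtain local linear rates for convex
problems by spectral analysis after support identification. The quantity we
track is a reweighted scalar form of the usual potential for accelerated
methods \citep[see][]{BansalGupta2019}. Rates of the shape $\rho^k/k^2$ are
known for other forms of Nesterov's method
\citep{Flammarion2015,LiShiYuan2024,Bao2023}. The variance formula is
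classical and is a common auxiliary fact in this area
\citep[e.g.,][Fact~2.4]{LiWang2026}. Our observation is that, with the right
weight, this formula describes an entire step of FPGD-SP exactly.

Section~\ref{sec:prelim} recalls the problem and the algorithm, and
Section~\ref{sec:main} states the theorem and explains the idea. The complete
proof is in Appendix~\ref{sec:proofs}, and the two examples are in
Appendix~\ref{sec:examples}. Vectors and matrices are bold and scalars are
not. We write $[n]=\{1,\ldots,n\}$, $\bz_t$ for the $t$-th entry of $\bz$, and
$\supp(\bz)=\{t\colon \bz_t\ne0\}$. For $\cA\subseteq[n]$, we put
$\supp(\bz_\cA)=\cA\cap\supp(\bz)$. The vectors vanishing outside $\cA$ form
the subspace $\RR^\cA$, the orthogonal projection onto it is $\bbP_\cA$, and
$\bX_\cA$ consists of the columns of $\bX$ indexed by $\cA$.

\section{Preliminaries: The SRSG Subproblem and FPGD-SP}
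\label{sec:prelim}

Fix data $\bX=[\bx_1,\ldots,\bx_n]\in\RR^{d\times n}$, an index $i\in[n]$, a
weight $\gamma>0$ and real numbers $c_{1i},\ldots,c_{ni}$. In SRSG, $c_{ti}$
is the number of nearest neighbors $\bx_j$ of $\bx_i$ whose current code
$\bZ^j$ vanishes at $t$, minus the number whose code does not. Our proof
allows arbitrary values. The penalized and the free coordinates are
\[
\cC\defeq\{t\in[n]\colon c_{ti}>0\},\qquad
\Cbar\defeq[n]\setminus(\cC\cup\{i\}),
\]
and the problem is
\begin{equation}\label{eq:problem}
\min_{\bz\in\RR^n,\ \bz_i=0}\tilde F(\bz)=f(\bz)+h(\bz),\qquad
f(\bz)\defeq\norm{\bx_i-\bX\bz}^2,\qquad
h(\bz)\defeq\gamma\sum_{t\in\supp(\bz_\cC)}c_{ti}.
\end{equation}
For a step size $s>0$, the proximal step for \eqref{eq:problem} is the hard
thresholding operator
\begin{equation}\label{eq:T}
[T(\bu)]_t=
\begin{cases}
0 & \text{if } t=i,\text{ or if } t\in\cC \text{ and }
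    |\bu_t|\le\sqrt{2s\gamma c_{ti}},\\
\bu_t & \text{otherwise.}
\end{cases}
\end{equation}
FPGD-SP is Algorithm~\ref{alg:fpgd}. Since $\alpha_k\lambda_k=2\eta k/(k+1)$,
its parameters satisfy
\begin{equation}\label{eq:steps}
\eta\le\alpha_k\lambda_k\le s\qquad\text{for all }k\ge1.
\end{equation}

\begin{algorithm}[!hbt]
\caption{FPGD-SP for Problem \eqref{eq:problem} \citep{SunYang2023}}
\label{alg:fpgd}
\begin{algorithmic}[1]
\State Choose $\bz^{(0)}=\bv^{(0)}\in\RR^n$ and $s,\eta>0$ so that
$\alpha_k=\frac{2}{k+1}$ and $\lambda_k=\eta k$ obey
$\alpha_k\lambda_k\le s$ for all $k\ge1$.
\State For $k=1,2,\ldots$, compute
\begin{align}
\bmm^{(k)}&=(1-\alpha_k)\bz^{(k-1)}+\alpha_k\bv^{(k-1)},\label{eq:m}\\
\bz^{(k)}&=T\big(\bmm^{(k)}-s\nabla f(\bmm^{(k)})\big),\label{eq:z}\\
\bv^{(k)}&=\bbP_{\supp(\bz^{(k)}_\cC)\cup\Cbar}
  \big(\bv^{(k-1)}-\lambda_k\nabla f(\bmm^{(k)})\big).\label{eq:v}
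\end{align}
\end{algorithmic}
\end{algorithm}

\section{Convergence of FPGD-SP}
\label{sec:main}

\subsection{Fast Local Convergence by One Scalar Identity}

Let $L_f\defeq2\sigma_{\max}(\bX^\top\bX)$, where $\sigma_{\max}$ is the
largest singular value, and let $\tau\defeq\gamma\min_{t\in\cC}c_{ti}$, with
$\tau=\infty$ if $\cC$ is empty.

\begin{theorem}\label{thm:main}
In Algorithm~\ref{alg:fpgd}, assume that $\norm{\nabla f(\bmm^{(k)})}\le G$
for all $k\ge1$ and that $s<\min\{2\tau/G^2,\,1/L_f\}$. Then there are
$\cS\subseteq\cC$ and $k_0\ge2$ such that $\supp(\bz^{(k)}_\cC)=\cS$ for all
$k\ge k_0-1$, and $\bz^{(k)}$ converges to a minimizer of $f$ on
\[
\cD\defeq\{\bz\in\RR^n\colon\supp(\bz_\cC)=\cS,\ \bz_i=0\}.
\]
For every such $k_0$, every minimizer $\bz^*$ of $f$ on $\cD$ and every
$k\ge k_0$,
\begin{equation}\label{eq:rate}
0\le\tilde F(\bz^{(k)})-\tilde F(\bz^*)
\le\rho^{\,k-k_0+1}\,\frac{U^{(k_0)}}{k(k+1)}
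\le\frac{U^{(k_0)}}{k(k+1)},
\end{equation}
where
\[
U^{(k_0)}\defeq k_0(k_0-1)\big(\tilde F(\bz^{(k_0-1)})-\tilde F(\bz^*)\big)
+\frac{\norm{\bv^{(k_0-1)}-\bz^*}^2}{\eta}.
\]
Here $\rho\defeq1-\eta\mu_+\in(0,1)$, where $\mu_+$ is the smallest positive
eigenvalue of $\bH\defeq2\bX_\cA^\top\bX_\cA$ and $\cA\defeq\cS\cup\Cbar$. If
$\bH$ has no positive eigenvalue, $\rho\defeq0$.
\end{theorem}

\textbf{Key Idea in the Proof of Theorem~\ref{thm:main}.}
A penalized entry that becomes zero stays zero, because one gradient step is
too short to cross the threshold. So $T$ and the support projection eventually
act as the same fixed projection $\bbP_\cA$, and the penalty becomes a
constant. Along an eigenvector of $\bH$ with eigenvalue $\mu$, one iteration
then turns the two summands $x,y$ of \eqref{eq:m} into multiples of $x+y$ and
$(1-b)y-bx$, where $b=\alpha_k\lambda_k\mu$. These satisfy
\begin{equation}\label{eq:identity}
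b(1-b)(x+y)^2+\big((1-b)y-bx\big)^2=b\,x^2+(1-b)\,y^2,
\end{equation}
since the cross terms cancel on expansion. In words, variance plus squared
mean equals second moment, for a variable equal to $-x$ with probability $b$
and to $y$ otherwise. After rescaling, the left side of \eqref{eq:identity}
measures the error after the step and the right side measures the error before
it. Comparing the coefficients gives \eqref{eq:rate}.

\subsection{Relation to the Original Theorem and to Other Proofs}
\label{sec:relation}

The settling of the support and the outer bounds in \eqref{eq:rate} are
Theorem~3.2 of \citet{SunYang2023}, with the same hypotheses, the same
constant, and the same $k_0$ as in their proof. We have corrected two points
of notation, in each case to what their proof uses.

First, their statement prints $\supp(\bz^{(k)})=\cS$, whereas their proof and
their definition of $\bz^*$ take $\cS$ to be the support on $\cC$. With the
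full support, the set defining $\bz^*$ can be empty
(Example~\ref{ex:support}). By Theorem~\ref{thm:main}, a free entry with a
nonzero limit is also eventually nonzero. Neither their proof nor ours
determines when a free entry that tends to zero is exactly zero, and such
entries do not affect the penalty.

Second, they use the symbol $\Cbar$ without defining it. We exclude the index
$i$, so that $\bv^{(k)}$ obeys the constraint of \eqref{eq:problem} for
$k\ge1$. Their proof needs this when it tests the proximal step against
$(1-\alpha_k)\bz^{(k-1)}+\alpha_k\bv^{(k)}$. If $c_{ii}>0$, our $\Cbar$ is
just $[n]\setminus\cC$. If $c_{ii}\le0$ and $i$ is left in $\Cbar$, the rate
can fail (Example~\ref{ex:diagonal}).

Once the iteration has been reduced to a fixed subspace, one could also finish
with the smooth convex analysis of \citet[Theorem~1(b)]{GhadimiLan2016} or
\citet{BansalGupta2019}. That route combines the descent lemma, two convexity
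inequalities and an expansion of a squared distance. It covers every smooth
convex loss, but it does not give the factor $\rho^{\,k-k_0+1}$, and the
existence of $\bz^*$ must be argued separately. For the least squares loss of
the theorem, \eqref{eq:identity} does the work of all four relations. Unlike
the spectral analyses cited in the introduction, it needs no characteristic
roots and no distinction between oscillating and non-oscillating directions.

\section{Conclusion}

The local rate of FPGD-SP follows from two facts: penalized zeros persist, and
each step on the final support is an instance of \eqref{eq:identity} in every
eigendirection. The same two facts show that the iterates converge and that
the objective gap decays geometrically.

\appendix

\section{Proofs and More Technical Results}
\label{sec:proofs}

We treat one scalar step first. The parameters $s,\eta,\alpha_k,\lambda_k$ are
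those of Algorithm~\ref{alg:fpgd}.

\begin{proposition}\label{prop:scalar}
Let $k\ge1$, $0<\mu<1/s$ and $\rho\ge1-\eta\mu$. Suppose that real numbers
satisfy
\begin{equation}\label{eq:scalar}
m_k=(1-\alpha_k)z_{k-1}+\alpha_kv_{k-1},\qquad
z_k=(1-s\mu)m_k,\qquad
v_k=v_{k-1}-\lambda_k\mu m_k,
\end{equation}
and put $P_j\defeq j(j+1)\mu z_j^2/2$ and $Q_j\defeq v_j^2/\eta$. Then
$P_k+\rho Q_k\le\rho\,(P_{k-1}+\rho Q_{k-1})$.
\end{proposition}

\begin{proof}
With $b=\alpha_k\lambda_k\mu$, $x=(1-\alpha_k)z_{k-1}$ and
$y=\alpha_kv_{k-1}$, identity \eqref{eq:identity} reads
\[
b(1-b)m_k^2+\alpha_k^2v_k^2
=b(1-\alpha_k)^2z_{k-1}^2+(1-b)\alpha_k^2v_{k-1}^2.
\]
Divide by $\eta\alpha_k^2$. As $b/(\eta\alpha_k^2)=k(k+1)\mu/2$ and
$(k+1)(1-\alpha_k)=k-1$, we get
\[
\frac{1-b}{(1-s\mu)^2}\,P_k+Q_k=(1-\alpha_k)P_{k-1}+(1-b)Q_{k-1}.
\]
By \eqref{eq:steps}, $0<1-s\mu\le1-b\le\rho$. So the left side is at least
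$P_k/\rho+Q_k$, and the right side is at most $P_{k-1}+\rho Q_{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{The support settles.}
Let $k\ge2$, $t\in\cC$ and $\bz^{(k-1)}_t=0$. Then $\bv^{(k-1)}_t=0$ by
\eqref{eq:v}, so $\bmm^{(k)}_t=0$. The $t$-th entry passed to $T$ in
\eqref{eq:z} thus has modulus at most
$sG<\sqrt{2s\tau}\le\sqrt{2s\gamma c_{ti}}$, and $\bz^{(k)}_t=0$. Hence the
finite sets $\supp(\bz^{(k)}_\cC)$ are nested and eventually equal one set
$\cS$. Fix any $k_0\ge2$ such that this holds for $k\ge k_0-1$. For these $k$
we have $\bz^{(k)}\in\cD\subseteq\RR^\cA$ and $\bv^{(k)}\in\RR^\cA$.

\medskip\noindent
\textbf{The rate.}
Let $k\ge k_0$, so that $\bmm^{(k)}\in\RR^\cA$. In \eqref{eq:z}, $T$ keeps the
entries in $\Cbar$ by definition, keeps those in $\cS$ because they come out
nonzero, and returns zero elsewhere. Therefore
\[
\bz^{(k)}=\bmm^{(k)}-s\,\bbP_\cA\nabla f(\bmm^{(k)}),\qquad
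\bv^{(k)}=\bv^{(k-1)}-\lambda_k\bbP_\cA\nabla f(\bmm^{(k)}).
\]
Let $\bw$ be any solution of the least squares problem $\min_{\RR^\cA}f$, and
regard $\bH$ as an operator on $\RR^\cA$. For $\bz\in\RR^\cA$, the normal
equations give
\[
\bbP_\cA\nabla f(\bz)=\bH(\bz-\bw),\qquad
f(\bz)-f(\bw)=\tfrac12\langle\bz-\bw,\bH(\bz-\bw)\rangle.
\]
Take an orthonormal eigenbasis of $\bH$. Each eigenvalue $\mu$ satisfies
$0\le\mu\le L_f<1/s$, and the corresponding coordinates $m_k,z_k,v_k$ of
$\bmm^{(k)}-\bw$, $\bz^{(k)}-\bw$, $\bv^{(k)}-\bw$ satisfy \eqref{eq:scalar}.
If $\mu>0$, then $1-\eta\mu\le\rho<1$, and iterating
Proposition~\ref{prop:scalar} gives
\begin{equation}\label{eq:mode}
P_k\le\rho^{\,k-k_0+1}(P_{k_0-1}+Q_{k_0-1}).
\end{equation}
This also holds if $\mu=0$, because then $P_k=0$. Summing over the basis,
\begin{equation}\label{eq:sum}
0\le f(\bz^{(k)})-f(\bw)\le\frac{\rho^{\,k-k_0+1}}{k(k+1)}
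\bigg(k_0(k_0-1)\big(f(\bz^{(k_0-1)})-f(\bw)\big)
+\frac{\norm{\bv^{(k_0-1)}-\bw}^2}{\eta}\bigg).
\end{equation}

\medskip\noindent
\textbf{The reference point.}
If $\mu>0$, then $z_k\to0$ by \eqref{eq:mode}. If $\mu=0$, then $v_k$ is a
constant $v$ and $z_k-v=\frac{k-1}{k+1}(z_{k-1}-v)$, so $k(k+1)(z_k-v)$ is
constant and $z_k\to v$. Thus $\bz^{(k)}$ converges, and by \eqref{eq:sum} its
limit minimizes $f$ on $\RR^\cA$. The limit lies in $\cD$, because
\eqref{eq:T} forces $|\bz^{(k)}_t|>\sqrt{2s\tau}$ for $t\in\cS$ and
$k\ge k_0$. So $f$ attains its minimum on $\cD$, and every minimizer $\bz^*$
on $\cD$ is a minimizer on $\RR^\cA$. Take $\bw=\bz^*$ in \eqref{eq:sum}.
Since $h$ is constant on $\cD$, we may replace $f$ by $\tilde F$ there, which
gives \eqref{eq:rate}.
\end{proof}

\section{Additional Illustration}
\label{sec:examples}

The following examples justify the two corrections in
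Section~\ref{sec:relation}. They are not used in the proof. In both, $n=3$,
$i=1$, and $\bx_1,\bx_2,\bx_3$ are unit vectors with
$\langle\bx_1,\bx_2\rangle=\frac12$ and $\bx_3\perp\bx_1,\bx_2$. Then $L_f=3$
and
\[
\nabla f(\bz)=\big(2(\bz_1-1)+\bz_2,\ (\bz_1-1)+2\bz_2,\ 2\bz_3\big)^\top.
\]
Let $\be_1,\be_2,\be_3$ be the standard basis, and take $s=\frac14$,
$\eta=\frac18$ and $\bv^{(0)}=\be_2/2$. The coefficients $c_{t1}$ below arise
in SRSG from the two neighbors of $\bx_1$, with $\bZ^3=\be_2$ and with
$\bZ^2=\bzero$ or $\bZ^2=\be_1$ respectively.

\begin{example}[$\cS$ cannot be the full support]\label{ex:support}
Let $(c_{11},c_{21},c_{31})=(2,0,2)$ and $\gamma=1$. Then $\cC=\{1,3\}$, and
$\Cbar=\{2\}$ under either reading. Since $\nabla f(\be_2/2)=-\frac32\be_1$,
we have $\bz^{(k)}=\bv^{(k)}=\be_2/2$ for all $k$, and the hypotheses hold
with $G=\frac32$. The full support is $\{2\}$, and no $\bz$ has
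$\supp(\bz_\cC)=\{2\}$.
\end{example}

\begin{example}[$\Cbar$ cannot contain $i$]\label{ex:diagonal}
Let $(c_{11},c_{21},c_{31})=(0,0,2)$, and run Algorithm~\ref{alg:fpgd} with
$\{1,2\}$ in place of $\Cbar$. All third entries stay zero, so the iterates do
not depend on $\gamma$. Put
$\by^{(k)}=(\alpha_{k+1}\bv^{(k)}_1,\ \alpha_{k+1}\bv^{(k)}_2,\
\bz^{(k)}_2)^\top$. Then
$\bmm^{(k)}=(\by^{(k-1)}_1,\ \by^{(k-1)}_2+\frac{k-1}{k+1}\by^{(k-1)}_3,\
0)^\top$ and
\[
\by^{(k)}_j=\frac{k+1}{k+2}\,\by^{(k-1)}_j
-\frac{k}{4(k+2)}[\nabla f(\bmm^{(k)})]_j\quad(j=1,2),\qquad
\by^{(k)}_3=\bmm^{(k)}_2-\frac14[\nabla f(\bmm^{(k)})]_2.
\]
Hence $\by^{(k)}-\be_1=\bM_k(\by^{(k-1)}-\be_1)+\br^{(k)}$ with
$\br^{(k)}\to\bzero$ and $\bM_k\to\bM$, where
\[
\bM=\frac14\begin{pmatrix}2&-1&-1\\-1&2&-2\\-1&2&2\end{pmatrix},\qquad
16(\bI-\bM^\top\bM)=\begin{pmatrix}10&6&2\\6&7&-1\\2&-1&7\end{pmatrix}.
\]
The last matrix has leading principal minors $10$, $34$ and $176$, so
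$\sigma_{\max}(\bM)<1$ and $\by^{(k)}\to\be_1$. In particular the gradients
$\nabla f(\bmm^{(k)})$ are bounded, and the hypotheses hold for large
$\gamma$. Here $\cS=\emptyset$, $\bz^*=\be_2/2$ and $\tilde F(\bz^*)=\frac34$.
But $\bz^{(k)}\to\bzero$ and $\tilde F(\bz^{(k)})\to1$, so the objective gap
tends to $\frac14$.
\end{example}

\end{document}
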